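\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\lambda}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}

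\title{\textbf{A note on strict positive definiteness, denseness in probability, and universal consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning method can reach the Bayes risk for every distribution only if its function class is sufficiently rich. Christmann, Dumpert and Xiang showed that a class which approximates all continuous functions in probability approximates all measurable functions in the same sense. We show that a linear class only needs its sums of squares to approximate the non-negative continuous functions. The criterion is necessary and sufficient, and it covers Hilbert space valued functions and unbounded metrics. We then verify it, by a Kakeya type construction, for invariant kernels on all symmetric spaces of compact type, for example on spheres of dimension at least two. On these spaces the reproducing kernel Hilbert space is dense in probability for every distribution if and only if the kernel is strictly positive definite. On spheres, projective spaces and Grassmannians it is then even dense in $L_p$ for all $p<1$, whereas $p=1$ requires a universal kernel.
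\end{abstract}

\noindent{\bf Key words and phrases.} Machine learning; universal consistency; convergence in probability; strictly positive definite kernel; symmetric space; Perron tree; reproducing kernel Hilbert space.

\section{Introduction}

Proofs of universal consistency for kernel methods have a statistical part and an approximation part. For the second part one usually assumes that the kernel is universal, i.e., that its reproducing kernel Hilbert space (RKHS) $H$ is uniformly dense in $C(\cX)$, where $\cX$ is the compact input space. Asking instead for denseness in $L_p(\mu)$ for all probability measures $\mu$ gains nothing if $1\le p<\infty$, because the two requirements are equivalent, see \citet{Carmeli}.

For bounded losses, approximation in probability is enough. With this motivation, \citet[Thm.~4.2]{CDX} proved the following. Let $\cX$ be a Polish space and $\cH$ a separable Hilbert space. If a class $\cF$ of measurable functions contains a dense subset of $C(\cX,\cH)$, then it is dense among all measurable functions. Denseness refers to the metric
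\begin{equation}\label{dpsi}
 d_\psi(f,h)=\int\psi(\|f-h\|)\,d\mu
\end{equation}
with a bounded subadditive $\psi$. The hypothesis is thus equivalent to denseness of the continuous members of $\cF$, and that paper verifies it only for universal kernels. This leaves open which non-universal kernels have a dense RKHS.

The purpose of this note is to weaken the hypothesis, to allow unbounded $\psi$, and to settle this question for a large class of input spaces. There are two results.

Theorem \ref{criterion} holds on every metric space. For a linear space $\cF$ of real functions and any $\psi(t)=o(t)$, it says that $\cF$ is dense as soon as sums $f_1^2+\dots+f_n^2$ with $f_i\in\cF$ approximate the non-negative continuous functions. No control of signs is required. Its Hilbert space valued form contains the theorem of \citet{CDX}, and its growth conditions are sharp.

Theorem \ref{main} is the main result. For a continuous invariant kernel $k$ on a symmetric space of compact type it gives
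\begin{equation}\label{equiv}
 H \text{ is dense in } L_0(\mu) \text{ for all }\mu
 \quad\Longleftrightarrow\quad k \text{ is strictly positive definite}.
\end{equation}
So the approximation hypothesis is replaced by invertibility of the Gram matrices, which is the weakest possible condition. The equivalence fails on every compact connected symmetric space which is not of compact type, e.g., on the circle.

Both sides of \eqref{equiv} have been studied in related forms. An isotropic kernel on the sphere $S^d$, $d\ge2$, is universal if and only if it contains spherical harmonics of every degree, see \citet{MXZ} and \citet{SZ}. \citet[Thm.~2.1]{Said} proved the corresponding result for all symmetric spaces of compact type. Strict positive definiteness on $S^d$ requires only infinitely many even and infinitely many odd degrees, however sparse, see \citet{CMS}. For projective spaces we refer to \citet{BM}. The role of denseness and of strict positive definiteness in approximating the Bayes risk was investigated by \citet{SHS}. On abelian groups, incomplete sets of frequencies can span $L_p$ for $p<1$, see \citet{Shapiro} and \citet{Aleks07}. \citet{KO} constructed sparse sets of frequencies which span $L_0$ on the circle, where Hadamard gaps are an obstruction. By \eqref{equiv}, gaps are never an obstruction on $S^2$. To our knowledge this is new even for the uniform distribution on $S^2$.

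Several ideas in the proofs come from earlier work. Reducing an error by repeated oscillating corrections is used by \citet{Aleks82} and by \citet[Lem.~3.5]{KO}. Lemma \ref{perron} adapts the binary digit form of the Perron tree, see \citet{Sawyer} and \citet{Keich}, and is related to the sets with prescribed projections of \citet{Falconer}. Random sums of waves placed along a Besicovitch set go back to \citet{Fefferman}.

Section \ref{kernels} collects facts on kernels and symmetric spaces, and Section \ref{tools} collects the tools from analysis. Section \ref{results} contains the results, their proofs, and examples.

\section{Kernels and symmetric spaces}\label{kernels}

All kernels are real-valued. A kernel $k$ with RKHS $H$ is \emph{strictly positive definite} if its Gram matrices at distinct points are invertible. Equivalently, the point evaluations are linearly independent on $H$. We write $H_\C=H+iH$, and $H\otimes\cH$ for the linear span of the functions $x\mapsto f(x)e$ with $f\in H$ and $e\in\cH$.

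We refer to \citet{Helgason78,Helgason84} for the following material. A \emph{symmetric space of compact type} can be written as $\cX=G/K$. Here $G$ is a non-trivial compact, connected, simply connected Lie group. Its Lie algebra $\fg$ has an involutive automorphism $\theta$ with $(+1)$-eigenspace $\fk$ and $(-1)$-eigenspace $\fp$. The algebra $\fk$ contains no non-zero ideal of $\fg$, and $K$ is a closed subgroup with Lie algebra $\fk$. A kernel is \emph{invariant} if $k(gx,gx')=k(x,x')$ for all $g\in G$. The invariant probability measure is denoted by $\sigma$.

The inner product on $\fg$, and hence all Riemannian metrics, are given by the negative Killing form. We write $P_V$ for the orthogonal projection onto a subspace $V$. For $x=gK$ let $\theta_x=\Ad(g)\theta\Ad(g)^{-1}$, with eigenspaces $\fk_x$ and $\fp_x$. The tangent space at $x$ is identified with $\fp_x$. The curve $t\mapsto\exp(tA)x$ has initial velocity $P_{\fp_x}A$, and it is a geodesic if $A\in\fp_x$.

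Let $\fg=\fg_1\oplus\dots\oplus\fg_q$ be the decomposition into minimal $\theta$-invariant ideals, and $G=G_1\times\dots\times G_q$ the corresponding product. The decomposition is the same for all $\theta_x$, and $\fp\cap\fg_j\neq\{0\}$. We write $\lb^j=P_{\fg_j}\lb$. Three standard facts will be used.

\begin{itemize}
\item[(F1)] The complex space $L_2(\sigma)$ is an orthogonal sum of pairwise inequivalent irreducible $G$-modules, which we call \emph{components}. They are finite-dimensional, consist of smooth functions, and span a dense subspace of $C(\cX,\C)$. If $k$ is continuous and invariant, then $G$ acts continuously and unitarily on $H_\C$. Hence the components contained in $H_\C$ span a dense subspace of $H_\C$.

\item[(F2)] Fix a Cartan subalgebra of $\fg$ and a Weyl chamber, and regard weights as elements of $\fg$. Let $f$ be a highest weight vector of a component, with weight $\lb$ and $\|f\|_{L_2}=1$. Put $D_Af(x)=\frac{d}{dt}f(\exp(-tA)x)|_{t=0}$. Then, for all $A\in\fg$ and every orthonormal basis $(A_l)$ of $\fg_j$,
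\[
 \langle D_Af,f\rangle_{L_2}=i\langle\lb,A\rangle,\qquad
 \sum_l\|D_{A_l}f\|_{L_2}^2=|\lb^j|^2+2\langle\lb^j,\varrho\rangle .
\]
Here $\varrho$ is half the sum of the positive roots, and the second formula is the eigenvalue of the Casimir operator.

\item[(F3)] Elements of $\fp$ which are conjugate under $G$ are conjugate under $K$. Indeed, $K$ moves both into a fixed closed Weyl chamber of a maximal abelian subspace of $\fp$. For compatible orderings this chamber lies in a closed Weyl chamber of $\fg$, which meets each $G$-orbit once.
\end{itemize}

The normalizer $N=\{g:\Ad(g)\fk=\fk\}$ contains $K$ and has Lie algebra $\fk$. Let $K_0$ be the identity component of $K$. The finite group $N/K_0$ acts freely on $G/K_0$ from the right and commutes with $G$. By (F1) and Schur's lemma it acts by scalars on each component, so it is abelian. Therefore
\[
 \Gamma:=N/K
\]
is a finite abelian group acting freely on $\cX$, with quotient $\cZ:=G/N$. We also use the notation $\sigma,\theta_z,\fk_z,\fp_z$ on $\cZ$. By the definition of $N$, the map $z\mapsto\theta_z$ is injective on $\cZ$.

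Let $\chi$ be a character of $\Gamma$. A function has \emph{type} $\chi$ if $f(x\gamma)=\chi(\gamma)f(x)$ for all $\gamma\in\Gamma$. Every component has a type. Every function satisfies $f=\sum_\chi Q_\chi f$, where
\[
 Q_\chi f(x)=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}\overline{\chi(\gamma)}f(x\gamma)
\]
has type $\chi$.

The elements of $\Gamma$ correspond to the points of $\cX$ fixed by $K_0$. Thus $|\Gamma|\le2$ for spheres, projective spaces and Grassmannians of dimension at least two. If $\cX$ is a compact connected semisimple group, acted on by left and right translations, then $\Gamma$ is its centre.

\section{Lusin's theorem and Liouville's theorem}\label{tools}

We call $\psi:[0,\infty)\to[0,\infty)$ a \emph{gauge} if it is continuous, non-decreasing, subadditive, and vanishes exactly at $0$. Growth conditions on $\psi$ refer to $t\to\infty$. Subadditivity gives
\begin{equation}\label{subadd}
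 \psi(t)\le(1+t/\e)\,\psi(\e),\qquad t\ge0,\ \e>0 .
\end{equation}
Let $\mu$ be a probability measure and $\cH$ a separable real Hilbert space. By $L_\psi(\mu,\cH)$ we denote the space of measurable $\cH$-valued functions with $\int\psi(\|f\|)\,d\mu<\infty$, modulo null functions, with the metric \eqref{dpsi}. Simple functions are dense in it, and $d_\psi$-convergence implies convergence in probability. For bounded $\psi$ this is $L_0$ with the topology of convergence in probability, see \citet[Lem.~4.1]{CDX}. For $\psi(t)=t^p$ with $0<p\le1$ it is $L_p$.

The first tool follows from \citet[Thms.~2.6.4, 7.1.3, 7.5.2]{Dudley}.

\begin{theorem}[Lusin, Tietze]\label{lusin}
Let $\mu$ be a Borel probability measure on a metric space $\cX$. Every Borel function $\cX\to[0,1]$ agrees with a continuous function $\cX\to[0,1]$ outside a set of arbitrarily small measure.
\end{theorem}

For the planar case of the next result see \citet[Sect.~2.3]{Ransford}.

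\begin{theorem}[Liouville]\label{liouville}
Let $u:\R^d\to[0,\infty)$ be continuous with $\Delta u\ge0$ in the sense of distributions. If $d=1$ and $u(y)=o(|y|)$, or if $d=2$ and $u(y)=o(\log|y|)$, as $|y|\to\infty$, then $u$ is constant.
\end{theorem}

We also need an inequality between the Hilbert--Schmidt norm and the trace norm $\|\cdot\|_1$, due to \citet[Lem.~4.1]{PS}.

\begin{theorem}[Powers, St{\o}rmer]\label{ps}
Positive semidefinite matrices $v,v'$ satisfy $\|v^{1/2}-v'^{1/2}\|_{\mathrm{HS}}^2\le\|v-v'\|_1$.
\end{theorem}

\section{Results}\label{results}

At first, let $\cX$ be any metric space, $\mu$ a Borel probability measure on $\cX$, and $\cF$ a linear subspace of $L_\psi(\mu,\cH)$. For $y\in\cH$ put $y\otimes y=\langle\cdot,y\rangle y$. We call a finite-dimensional subspace $E\subset\cH$ \emph{admissible} if, for every continuous $a:\cX\to[0,1]$ and every $\e>0$, there are finitely many $f_i\in\cF$ with
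\begin{equation}\label{adm}
 \int\psi\Bigl(\bigl\|\textstyle\sum_i f_i\otimes f_i-aP_E\bigr\|_1^{1/2}\Bigr)\,d\mu<\e .
\end{equation}
By Theorem \ref{lusin}, the same then holds for every Borel $a:\cX\to[0,1]$. For $\cH=E=\R$ and bounded $\psi$, the condition says that $a$ is a limit in probability of sums of squares.

Let $\mathcal D$ be the set of all $\Phi:\cH\to[0,\infty)$ with $\Phi(0)=0$ and $|\Phi(y)-\Phi(y')|\le\psi(\|y-y'\|)$. With a standard Gaussian vector $\zeta_E$ in $E$, define
\[
 T\Phi(y)=\inf_{0\le t\le1}\Ex\,\Phi(y+\sqrt t\,\zeta_E).
\]
Then $T$ maps $\mathcal D$ into itself, and $T\Phi\le\Phi$.

\begin{lemma}\label{step}
Let $E$ be admissible and $f\in L_\psi(\mu,\cH)$. Put $I(\Phi)=\inf_{h\in\cF}\int\Phi(f-h)\,d\mu$. Then $I(\Phi)\le I(T\Phi)$ for all $\Phi\in\mathcal D$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{step}}]
Fix $h_0\in\cF$ and $\e>0$, and put $r=f-h_0$. The infimum defining $T$ may be taken over rational $t$. Hence there is a Borel function $a:\cX\to[0,1]$ with
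\[
 \Ex\,\Phi\bigl(r(x)+\sqrt{a(x)}\,\zeta_E\bigr)\le T\Phi(r(x))+\e,\qquad x\in\cX.
\]
Choose $f_i$ as in \eqref{adm} and put $v=\sum_if_i\otimes f_i$. Consider the random element $h=h_0-\sum_i\zeta_if_i$ of $\cF$, where the $\zeta_i$ are independent standard normal variables.

Fix $x$. Let $\zeta$ be a standard Gaussian vector in a finite-dimensional space containing $E$ and all $f_i(x)$. Then $\sum_i\zeta_if_i(x)$ has the law of $v(x)^{1/2}\zeta$, and $\sqrt{a(x)}\zeta_E$ has the law of $(a(x)P_E)^{1/2}\zeta$. By Theorem \ref{ps}, the difference $W$ of these two images of $\zeta$ satisfies $\Ex\|W\|\le b(x):=\|v(x)-a(x)P_E\|_1^{1/2}$. So $\Ex\psi(\|W\|)\le2\psi(b(x))$ by \eqref{subadd}, and
\[
 \Ex\,\Phi(f(x)-h(x))\le T\Phi(r(x))+\e+2\psi(b(x)).
\]
Integration and Fubini's theorem give $I(\Phi)\le\int T\Phi(f-h_0)\,d\mu+3\e$.
\end{proof}

This leads to the general criterion.

\begin{theorem}\label{criterion}
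Let $\mu$ be a Borel probability measure on a metric space, $\cH$ a separable real Hilbert space, $\psi$ a gauge, and $\cF$ a linear subspace of $L_\psi(\mu,\cH)$. Assume that
\[
 d=1\ \text{ and }\ \psi(t)=o(t),\qquad\text{or}\qquad d=2\ \text{ and }\ \psi(t)=o(\log t).
\]
Then $\cF$ is dense in $L_\psi(\mu,\cH)$ if and only if the admissible subspaces of dimension at most $d$ span a dense subspace of $\cH$.
\end{theorem}

For the space of bounded continuous functions, the line through any unit vector $e$ is admissible: take $f_1=\sqrt a\,e$. Hence every class, linear or not, whose closure contains these functions is dense. For bounded $\psi$ this recovers \citet[Thm.~4.2]{CDX}.

\begin{proof}[\textbf{Proof of Theorem \ref{criterion}}]
Let $E$ be admissible with $1\le\dim E\le d$, and let $f\in L_\psi(\mu,E)$. Put $\Phi_0=\psi(\|\cdot\|)$. The functions $T^n\Phi_0$ decrease to some $u\in\mathcal D$. By Lemma \ref{step} and dominated convergence,
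\begin{equation}\label{dist}
 \inf_{h\in\cF}d_\psi(f,h)\le I(T^n\Phi_0)\le\int T^n\Phi_0(f)\,d\mu\longrightarrow\int u(f)\,d\mu .
\end{equation}
Letting $n\to\infty$ in $T^{n+1}\Phi_0(y)\le\Ex\,T^n\Phi_0(y+\sqrt t\zeta_E)$ gives $u(y)\le\Ex\,u(y+\sqrt t\zeta_E)$ for $0\le t\le1$. Let $\varphi\ge0$ be a test function on $E$. Since $u$ grows at most linearly, we obtain, as $t\downarrow0$,
\[
 0\le\frac1t\int_Eu(y)\bigl(\Ex\,\varphi(y+\sqrt t\zeta_E)-\varphi(y)\bigr)\,dy\longrightarrow\frac12\int_Eu\,\Delta\varphi\,dy .
\]
As $0\le u\le\Phi_0$, Theorem \ref{liouville} shows that $u=u(0)=0$ on $E$. By \eqref{dist}, the closure of $\cF$ contains $L_\psi(\mu,E)$. This closure is a linear space. If the spaces $E$ span a dense subspace of $\cH$, it therefore contains all simple functions and equals $L_\psi(\mu,\cH)$.

Conversely, let $\cF$ be dense, $e$ a unit vector, and $a:\cX\to[0,1]$ continuous. For $f\in\cF$ and $t=\|f-\sqrt a\,e\|$ we have, pointwise,
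\[
 \|f\otimes f-a\,e\otimes e\|_1^{1/2}\le\sqrt{t(t+2)}\le\e+(1+1/\e)t .
\]
So the integral in \eqref{adm} is at most $\psi(\e)+(2+1/\e)\,d_\psi(f,\sqrt a\,e)$. This can be made arbitrarily small, and every line is admissible.
\end{proof}

We now verify the criterion for invariant kernels. In the next five lemmas, $\cX=G/K$ is a symmetric space of compact type, $k$ is continuous, invariant and strictly positive definite, and $\chi$ is a fixed character of $\Gamma$. Let $H_\chi$ be the space of functions of type $\chi$ in $H_\C$. For $f\in H_\chi$, the function $|f|^2$ is defined on $\cZ$. Put
\[
 \cC=\text{the closure in $C(\cZ)$ of }\Bigl\{\textstyle\sum_{i=1}^n|f_i|^2:\ n\ge1,\ f_i\in H_\chi\Bigr\}.
\]
This is a closed $G$-invariant convex cone, so it contains all averages of translates of each of its elements.

We first find elements of $\cC$ which concentrate on a proper submanifold. On the sphere this is a great circle. We then arrange translates of thin tubes around it so that they are disjoint near one point and overlap heavily away from that point. Random translates of this arrangement approximate any non-negative continuous function.

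\begin{lemma}\label{high}
For every $R>0$, the space $H_\chi$ contains a component whose highest weight satisfies $|\lb^j|>R$ for all $j=1,\dots,q$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{high}}]
Only finitely many irreducible representations $\pi$ of $G_j$ have a highest weight of norm at most $R$. By linear dependence, there are finitely many distinct, arbitrarily small $A_{jl}\in\fp\cap\fg_j$ and numbers $c_{jl}$, not all zero, with $\sum_lc_{jl}\pi(\exp(-A_{jl}))=0$ for all these $\pi$. The operator
\[
 T_jf(x)=\sum_lc_{jl}f(\exp(A_{jl})x)
\]
then annihilates every component with $|\lb^j|\le R$. The operators $T_1,\dots,T_q,Q_\chi$ commute.

Suppose that the lemma fails for $R$, and let $x_0=K\in\cX$. Then $f\mapsto(T_1\cdots T_qQ_\chi f)(x_0)$ vanishes on every component in $H_\C$, and hence on $H_\C$. This functional is a non-trivial combination of evaluations at the points $\exp(A_{1l_1}+\dots+A_{ql_q})x_0\gamma$. These points are distinct, because $A\mapsto\exp(A)N$ is injective near $0\in\fp$ and $\Gamma$ acts freely. This contradicts strict positive definiteness.
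\end{proof}

\begin{lemma}\label{orbit}
There is a compact submanifold $\cO\subset\cZ$ of codimension $m\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] The normalized volume measure $\nu$ of $\cO$ is a weak limit of probability measures $v_n\,d\sigma$ with $v_n\in\cC$.
\item[(ii)] The normal spaces $V_z\subset\fp_z$, $z\in\cO$, are pairwise distinct subspaces of $\fg$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{orbit}}]
Part (i). Lemma \ref{high} provides highest weight vectors $f_n\in H_\chi$ with $\|f_n\|_{L_2}=1$ and weights $\lb_n$ such that $|\lb_n^j|\to\infty$ for all $j$. Pass to a subsequence along which $\lb_n^j/|\lb_n^j|$ converges to a unit vector $\lb^j$ for each $j$, and $|f_n|^2d\sigma$ converges weakly to a probability measure $\nu_0$ on $\cZ$. Put $\lb=\sum_j\lb^j$.

For an orthonormal basis $(A_l)$ of $\fg_j$, (F2) gives
\[
 \int\sum_l\bigl|D_{A_l}f_n(x)-i\langle\lb_n,A_l\rangle f_n(x)\bigr|^2\,d\sigma(x)=2\langle\lb_n^j,\varrho\rangle .
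\]
The integrand does not depend on the basis. Since $D_Af_n(x)=0$ for $A\in\fk_x$, it is at least $|P_{\fk_x}\lb_n^j|^2|f_n(x)|^2$. Dividing by $|\lb_n^j|^2$ and taking the limit yields $\int|P_{\fk_z}\lb^j|^2d\nu_0(z)=0$. Thus $\nu_0$ is carried by
\[
 \cO=\{z\in\cZ:\lb\in\fp_z\}.
\]
The compact group $G_\lb=\{g:\Ad(g)\lb=\lb\}$ preserves $\cO$. If $gN,g'N\in\cO$, then (F3) gives $\kappa\in K$ with $\Ad(g'^{-1})\lb=\Ad(\kappa g^{-1})\lb$. The element $g'\kappa g^{-1}\in G_\lb$ maps $gN$ to $g'N$. So $\cO$ is a single $G_\lb$-orbit, hence a compact submanifold, and $\nu$ is its only $G_\lb$-invariant probability measure. The averages $v_n$ of $|f_n|^2$ over $G_\lb$ satisfy (i).

Part (ii). Let $\fl=\ker(\operatorname{ad}\lb)$ be the Lie algebra of $G_\lb$. For $z\in\cO$ we have $\theta_z\lb=-\lb$, so $\theta_z$ preserves $\fl$ and $\fl^\perp$. The tangent space of $\cO$ at $z$ is therefore $\fl\cap\fp_z$, and $V_z=\fl^\perp\cap\fp_z$. On $\fl^\perp\neq\{0\}$ the map $\operatorname{ad}\lb$ is invertible and anticommutes with $\theta_z$. Hence $m=\frac12\dim\fl^\perp\ge1$.

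The subalgebra generated by $\fl^\perp$ is an ideal, because $[\fl,\fl^\perp]\subset\fl^\perp$. Its orthogonal complement is a $\theta_z$-invariant ideal contained in $\fl$. If the complement were non-zero, it would contain some $\fg_j$, and $\lb^j\neq0$ would be central in the semisimple algebra $\fg_j$. So $\fl^\perp$ generates $\fg$.

Now let $V_z=V_{z'}$. The orthogonal involutions $\theta_z$ and $\theta_{z'}$ then agree on $\fl^\perp$. Being automorphisms, they agree on $\fg$, and so $z=z'$.
\end{proof}

The following lemma is purely Euclidean. It gives finite sets whose projections are well separated for some subspaces and strongly compressed for others.

\begin{lemma}\label{perron}
Let $V_0\subset\fg$ be a subspace of dimension $m$, where $1\le m<\dim\fg$. Let $\cK$ be a compact set of $m$-dimensional subspaces with $V_0\notin\cK$. Then there are $c_0>0$ and a neighbourhood $\cN$ of $V_0$ such that, for every $\e>0$, there are $\delta\in(0,1]$ and a finite subset $S$ of the closed unit ball of $\fg$ with:
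\begin{enumerate}
\item[(a)] $|S|\ge c_0\delta^{-m}$;
\item[(b)] $|P_V(A-A')|\ge\delta$ for all $V\in\cN$ and all distinct $A,A'\in S$;
\item[(c)] for each $V\in\cK$, the set $P_VS$ can be covered by at most $\e\delta^{-m}$ balls in $V$ of radius $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{perron}}]
Call a set $\cK$ good if the conclusion holds. By compactness, it suffices to show that every $V_1\ne V_0$ has a good neighbourhood and that the union of two good sets is good.

\emph{Neighbourhoods.} Choose $u\in V_1^\perp$ with $P_{V_0}u\neq0$. For generic $e_1,\dots,e_m\in\fg$, the vectors $u,e_2,\dots,e_m$ project to a basis of $V_0$, and $e_1,\dots,e_m$ project to a basis of $V_1$. For $V$ near $V_0$, let $\alpha_V(A)$ be the first coordinate of $P_VA$ in the basis $P_Vu,P_Ve_2,\dots,P_Ve_m$. For $V$ near $V_1$, let $\beta_V(A)$ be its first coordinate in the basis $P_Ve_1,\dots,P_Ve_m$.

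Shrink $e_1$ so that $|\alpha_{V_0}(e_1)|<\frac14$, and note that $\beta_{V_1}(u)=0$. Choose compact neighbourhoods $\cN$ of $V_0$ and $\cN_1$ of $V_1$ on which these coordinates are defined and
\[
 |\alpha_V(e_1)|\le\tfrac14\quad(V\in\cN),\qquad|\beta_V(u)|\le\tfrac14\quad(V\in\cN_1).
\]
Put $b(t)=(2-t)u+(1-2t)e_1$ for $t\in[0,1]$. For $V\in\cN$, the function $\alpha_V(b(t))$ is decreasing and at least $\frac34$. For $V\in\cN_1$, the affine function $\beta_V(b(t))$ has slope of modulus at most $3$ and a zero $t_V\in(0,\frac23]$. For $n\ge1$ let $S'$ consist of the vectors
\[
 \sum_{j=1}^n\omega_j2^{-j}b(j/n)+\sum_{i=2}^ml_i2^{-n}e_i,\qquad\omega_j\in\{0,1\},\quad l_i\in\{0,\dots,2^n-1\}.
\]
Their norms are bounded by some $R\ge1$ independent of $n$.

Let $V\in\cN$. If two digit sequences $\omega$ first differ at $j$, then the values of $\alpha_V$ differ by at least
\[
 2^{-j}\alpha_V(b(j/n))-\sum_{i=j+1}^n2^{-i}\alpha_V(b(i/n))\ge2^{-n}\alpha_V(b(j/n))\ge\tfrac34\,2^{-n}.
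\]
If the digits agree and some $l_i$ differs, then the $i$-th coordinates differ by at least $2^{-n}$. So $|S'|=2^{nm}$, and the projected points are $c_12^{-n}$-separated, with $c_1\in(0,1]$ independent of $n$ and $V$.

Let $V\in\cN_1$ and $J=\lfloor nt_V\rfloor$. Then
\[
 \sum_{j=J+1}^n2^{-j}|\beta_V(b(j/n))|\le\frac3n\sum_{j>J}2^{-j}(j-J)=\frac{6\cdot2^{-J}}n .
\]
Fixing the first $J$ digits, we see that $\beta_V(S')$ lies in $2^J$ intervals of length $6\cdot2^{-J}/n$. It is therefore covered by at most $6\cdot2^n/n+2^{2n/3}$ intervals of length $2^{-n}$. The other $m-1$ coordinates are bounded. Hence $P_VS'$ is covered by at most $C2^{nm}/n$ balls of radius $c_12^{-n}$, with $C$ independent of $n$ and $V$. For large $n$, the choices $S=S'/R$, $\delta=c_12^{-n}/R$ and $c_0=(c_1/R)^m$ show that $\cN_1$ is good.

\emph{Unions.} Let $(S_i,\delta_i)$ belong to a good set $\cK_i$ and to $\e$, for $i=1,2$. Intersect the two neighbourhoods of $V_0$ and put
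\[
 S=\tfrac12S_1+\tfrac{\delta_1}8S_2,\qquad\delta=\delta_1\delta_2/8 .
\]
For $V$ in the intersection, two points with different first summands have projections at distance at least $\delta_1/2-\delta_1/4\ge\delta$. If only the second summands differ, the distance is also at least $\delta$. This gives (b) and $|S|=|S_1||S_2|$, hence (a) with a constant independent of $\e$.

For $V\in\cK_1$, the set $P_VS$ lies in at most $\e\delta_1^{-m}$ balls of radius $\delta_1$. Each of them is covered by at most $(3\delta_1/\delta)^m$ balls of radius $\delta$. For $V\in\cK_2$, it lies in at most $|S_1|\e\delta_2^{-m}$ balls of radius $\delta$, and $|S_1|\le(3/\delta_1)^m$ by (b). In both cases (c) holds with $3^m\e$ in place of $\e$.
\end{proof}

Fix $z_0\in\cO$, and write $B_\rho$ for the open ball in $\cZ$ with centre $z_0$ and radius $\rho$.

\begin{lemma}\label{local}
For every $\rho>0$ there is $c>0$ such that, for every $\e>0$, some $w\in\cC$ satisfies
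\[
 s:=\int w\,d\sigma\in(0,1],\qquad\int_{B_\rho\cap\{w\le1\}}w\,d\sigma\ge cs,\qquad\sigma(\{w>0\}\setminus B_\rho)\le\e s .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{local}}]
\emph{One tube.} For small $r>0$ let $\varphi_r\le Cr^{-\dim G}$ be a continuous probability density on $G$, supported within distance $r$ of the identity. If $g$ has density $\varphi_r$ and $z=g_2N$, then $gz$ has the $\sigma$-density
\[
 p_r(y,z)=\int_N\varphi_r(g_1\kappa g_2^{-1})\,d\kappa,\qquad y=g_1N .
\]
This function is continuous and vanishes if $\dist(y,z)>r$. A ball of radius $r$ in $G$ meets $N$ in a set of Haar measure at most $Cr^{\dim N}$, so $p_r\le Cr^{-\dim\cZ}$.

Put $u_r(y)=\int p_r(y,z)\,d\nu(z)$. By Lemma \ref{orbit}(i), $u_r$ is the uniform limit of the functions
\[
 \int p_r(y,z)v_n(z)\,d\sigma(z)=\int_G\varphi_r(g)v_n(g^{-1}y)\,dg .
\]
Hence $u_r\in\cC$. Moreover $u_r\le Cr^{-m}$, and $u_r(y)=0$ if $\dist(y,\cO)>r$.

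\emph{Many tubes.} By Lemma \ref{orbit}(ii), we can apply Lemma \ref{perron} to
\[
 V_0=V_{z_0},\qquad\cK=\{V_z:z\in\cO\setminus B_{\rho/2}\}.
\]
Choose $\rho_0\in(0,\rho/2]$ such that $V_z\in\cN$ for $z\in\cO\cap B_{3\rho_0}$, and put $c=\nu(B_{\rho_0})>0$. Given $\e$, take $S$ and $\delta$ from Lemma \ref{perron}. For small $\eta\in(0,\rho_0/2)$ let $r=\eta\delta/4$, and define $w_0\in\cC$ by
\[
 w_0(y)=\frac1{|S|}\sum_{A\in S}u_r(\exp(-\eta A)y).
\]
This is the density of $\exp(\eta A)gz$, where $A,g,z$ are independent, $A$ is uniform on $S$, $g$ has density $\varphi_r$, and $z$ has law $\nu$. That point is within distance $2\eta$ of $z$. Therefore $\int_{B_{2\rho_0}}w_0\,d\sigma\ge c$, and $w_0$ vanishes outside the tube of radius $2\eta$ around $\cO$.

By the tubular neighbourhood theorem, each point of this tube is uniquely of the form $y=\exp(\eta\xi)z$ with $z\in\cO$, $\xi\in V_z$ and $|\xi|\le2$. In these coordinates $d\sigma\le C\eta^m\,d\xi\,d\nu(z)$. The initial velocity of the curve $\eta\mapsto\exp(-\eta A)\exp(\eta\xi)z$ has normal part $\xi-P_{V_z}A$. Taylor's formula gives
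\[
 \dist(\exp(-\eta A)y,\cO)=\eta\,|\xi-P_{V_z}A|+O(\eta^2),
\]
uniformly in $z\in\cO$, $|\xi|\le2$ and $|A|\le1$. If $\eta$ is small enough in terms of $\delta$, the term of $w_0(y)$ indexed by $A$ thus vanishes unless
\begin{equation}\label{hit}
 |\xi-P_{V_z}A|<\delta/2 .
\end{equation}

If $y\in B_{2\rho_0}$, then $V_z\in\cN$. By (b), at most one $A$ satisfies \eqref{hit}, and (a) gives $w_0(y)\le Cr^{-m}/|S|\le C_1\eta^{-m}$.

If $y\notin B_\rho$, then $V_z\in\cK$. By (c), the vectors $\xi$ which satisfy \eqref{hit} for some $A$ form a set of volume at most $C\e$. Thus $\sigma(\{w_0>0\}\setminus B_\rho)\le C_2\e\eta^m$.

The constants $C_1,C_2$ do not depend on $\e$ or $\eta$. For small $\eta$, the function $w=\eta^mw_0/C_1$ has the required properties with $C_1C_2\e$ in place of $\e$.
\end{proof}

\begin{lemma}\label{cone}
For every Borel probability measure $\mu$ on $\cZ$ and every continuous $a:\cZ\to[0,1]$,
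\[
 \inf_{v\in\cC}\int|v-a|^{1/2}\,d\mu=0 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{cone}}]
Fix $\rho>0$ and an integer $J\ge1$. Take $c$, $w$ and $s$ from Lemma \ref{local} with $\e=4^{-J}J^{-2}$. Note that $c$ does not depend on $J$.

We first choose a truncation level. Put $h_M(t)=t^2/M$ for $0\le t\le M$, and $h_M(t)=\sqrt{Mt}$ for $t>M$. Summing two geometric series gives $\sum_{j\ge1}h_{4^j}(t)\le4t$. Hence some $M\in\{4,4^2,\dots,4^J\}$ satisfies
\begin{equation}\label{level}
 \int h_M(w)\,d\sigma\le4s/J .
\end{equation}
Let $w'=w\mathbf 1_{B_\rho\cap\{w\le M\}}$, $w''=w-w'$ and $s'=\int w'\,d\sigma\ge cs$. Choose an integer $n\in[M/s,2M/s]$ and independent Haar distributed $g_1,\dots,g_n\in G$. Then
\[
 v(y)=\frac1{ns'}\sum_{i=1}^na(g_iz_0)\,w(g_i^{-1}y)
\]
defines a random element of $\cC$. Write $v=v'+v''$ according to $w=w'+w''$.

Fix $y\in\cZ$. Each $g_i^{-1}y$ has law $\sigma$, and $w'(g_i^{-1}y)\ne0$ implies $\dist(y,g_iz_0)<\rho$. So $|\Ex v'(y)-a(y)|\le\omega_a(\rho)$, where $\omega_a$ is the modulus of continuity of $a$. By \eqref{level},
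\[
 \operatorname{Var}v'(y)\le\frac1{ns'^2}\int w'^2\,d\sigma\le\frac4{c^2J}.
\]
The Cauchy--Schwarz inequality gives $\int_{\cZ\setminus B_\rho}\sqrt w\,d\sigma\le s\sqrt\e$. Using subadditivity of the square root and \eqref{level}, we obtain
\[
 \Ex\sqrt{v''(y)}\le\sqrt{\frac n{s'}}\int\sqrt{w''}\,d\sigma
 \le\sqrt{\frac2c}\Bigl(\frac1s\int h_M(w)\,d\sigma+\sqrt{M\e}\Bigr)\le\sqrt{\frac2c}\,\frac5J .
\]
Consequently, for every $y\in\cZ$,
\[
 \Ex|v(y)-a(y)|^{1/2}\le\omega_a(\rho)^{1/2}+\Bigl(\frac4{c^2J}\Bigr)^{1/4}+\sqrt{\frac2c}\,\frac5J .
\]
Integrate with respect to $\mu$, let $J\to\infty$, and then let $\rho\to0$.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{main}
Let $\cX$ be a symmetric space of compact type, $k$ a continuous invariant kernel on $\cX$ with RKHS $H$, and $\cH\ne\{0\}$ a separable real Hilbert space. Let $\psi$ be a gauge with $\psi(t)=o(\log t)$. If every element of $\Gamma$ has order at most two, it suffices that $\psi(t)=o(t)$. Then the following statements are equivalent.
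\begin{enumerate}
\item[(i)] $k$ is strictly positive definite.
\item[(ii)] $H\otimes\cH$ is dense in $L_\psi(\mu,\cH)$ for every Borel probability measure $\mu$ on $\cX$.
\item[(iii)] $H$ is dense in $L_0(\sigma)$.
\end{enumerate}
\end{theorem}

All bounded gauges are allowed, so \eqref{equiv} follows. The measure $\mu$ may be singular or have atoms.

The condition $\psi(t)=o(t)$ cannot be weakened. If it fails, then \eqref{subadd} implies $\psi(t)\ge ct$ for all $t$ and some $c>0$, so (ii) makes $H$ dense in $L_1(\sigma)$. A component not contained in $H_\C$ is orthogonal to $H$. Hence $H_\C$ contains all components, and $k$ is universal. If $\Gamma$ has an element of order greater than two, we do not determine the optimal growth of $\psi$.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(i)$\Rightarrow$(ii). Since simple functions are dense, it suffices to approximate a bounded Borel function $f:\cX\to\R$ by elements of $H$. Let $\bar\mu$ be the image of $\mu$ on $\cZ$, and let $\iota:\cZ\to\cX$ be a Borel section of the finite covering. If $h$ has type $\chi$, then $|Q_\chi f-h|$ is $\Gamma$-invariant. Therefore
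\begin{equation}\label{sector}
 \int_\cX\psi(|Q_\chi f-h|)\,d\mu=\int_\cZ\psi\bigl(|(Q_\chi f)\circ\iota-h\circ\iota|\bigr)\,d\bar\mu .
\end{equation}
We show that \eqref{sector} can be made arbitrarily small with $h\in H_\chi$.

Suppose first that $\chi$ is real. Then $Q_\chi f$ is real and $H_\chi$ is closed under complex conjugation. Let $\cF$ consist of the functions $h\circ\iota$ with real $h\in H_\chi$. Since $|h|^2=(\operatorname{Re}h)^2+(\operatorname{Im}h)^2$ for $h\in H_\chi$, Lemma \ref{cone} and \eqref{subadd} show that $\R$ is admissible. Theorem \ref{criterion} with $d=1$ shows that $\cF$ is dense in $L_\psi(\bar\mu,\R)$.

If $\chi$ is not real, then $\Gamma$ has an element of order greater than two, and so $\psi(t)=o(\log t)$. Regard $\cF=\{h\circ\iota:h\in H_\chi\}$ as a space of functions with values in $\C=\R^2$. We have
\[
 h\otimes h+(ih)\otimes(ih)=|h|^2\,\mathrm{Id}_{\R^2}.
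\]
By Lemma \ref{cone} and \eqref{subadd}, $\R^2$ is admissible. Theorem \ref{criterion} with $d=2$ shows that $\cF$ is dense in $L_\psi(\bar\mu,\R^2)$.

For each $\chi$ choose $h_\chi\in H_\chi$ such that \eqref{sector} is less than $\e/|\Gamma|$. Then $h=\operatorname{Re}\sum_\chi h_\chi\in H$ satisfies $d_\psi(f,h)<\e$.

(ii)$\Rightarrow$(iii). Take $\mu=\sigma$ and project onto a unit vector of $\cH$. This shows that every bounded measurable function is a limit in probability of elements of $H$. Such functions are dense in $L_0(\sigma)$.

(iii)$\Rightarrow$(i). Suppose that $\sum_ic_if(x_i)=0$ for all $f\in H$, where the $x_i$ are distinct. By invariance, $\sum_ic_if(gx_i)=0$ for all $g\in G$. For Haar distributed $g$, each $gx_i$ has law $\sigma$. So the identity passes, for almost all $g$, to limits in probability. By (iii) and continuity, it holds for every $f\in C(\cX)$ and every $g$. Hence all $c_i$ vanish.
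\end{proof}

\begin{example}
Let $\cX=S^d$ with $d\ge2$, and let $k(x,x')=\sum_{n\ge0}a_nC_n(\langle x,x'\rangle)$. Here the $C_n$ are the Gegenbauer polynomials of $S^d$ with $C_n(1)=1$, and the $a_n\ge0$ are summable. Combine Theorem \ref{main} with the criterion of \citet{CMS} stated in the introduction. For each $p\in[0,1)$, we find that $H$ is dense in $L_p(\mu)$ for all $\mu$ if and only if $a_n>0$ for infinitely many even and infinitely many odd $n$. For instance, the degrees $j!$ and $j!+1$, $j\ge2$, are enough. For $p=1$, no degree may be omitted.
\end{example}

\begin{example}
The restriction to compact type is necessary. Let a compact connected Lie group $G$ act transitively and effectively on $\cX$, and suppose that $G$ is not semisimple. This covers all compact connected symmetric spaces which are not of compact type. The centre of $G$ contains a circle $\T$, which acts freely.

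Let $\Lambda=\{\pm(j!+j):j\ge2\}$. This set meets every arithmetic progression $r+l\mathbb Z$ infinitely often. By the Skolem--Mahler--Lech theorem, the Fourier coefficients of a non-zero finitely supported measure on $\T$ cannot all vanish on such a set, see \citet{MOP}.

Let $H_0$ be the RKHS of an invariant universal kernel, e.g., a heat kernel. Let $H$ be the closed invariant subspace of those $f\in H_0$ for which every function $t\mapsto f(tx)$ has spectrum in $\Lambda$. Its kernel $k$ is continuous and invariant.

Suppose that $\sum_ic_i\delta_{x_i}$ annihilates $H$. For $n\in\Lambda$ it then annihilates $x\mapsto\int_\T f(tx)t^{-n}dt$ for all $f\in H_0$, hence for all $f\in C(\cX,\C)$. Choose $f$ with $f(tx_1)=t^n$ which vanishes on the remaining $\T$-orbits of the $x_i$. This gives $\sum c_it_i^n=0$ for all $n\in\Lambda$, where the sum runs over the points $x_i=t_ix_1$. So $c_1=0$, and likewise every $c_i=0$. Thus $k$ is strictly positive definite.

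However, $H$ is not dense in $L_0(\sigma)$. If $f_n\in H$ tended to $1$ in probability, then $f_n(tx)\to1$ in measure on $\T$ for some $x$, along a subsequence. The $L_2$ and $L_4$ norms are equivalent on functions with spectrum in the lacunary set $\Lambda\cup\{0\}$, see \citet[Ch.~V, Thm.~8.20]{Zygmund}. By the Paley--Zygmund inequality, the convergence would hold in $L_2(\T)$. This is impossible, because $\int_\T f_n(tx)\,dt=0$.
\end{example}

\begin{example}
The conditions in Theorem \ref{criterion} are sharp. Let $\cX=(S^{d-1})^{\mathbb N}$ with independent uniformly distributed coordinates $\xi_n$, and let $\cH=\R^d$. Let $\cF$ be spanned by the functions $b(\xi_1,\dots,\xi_{n-1})\xi_n$ with continuous real $b$.

If a continuous $a\ge0$ depends only on the first $l$ coordinates, take $f_i=\sqrt{da/n}\,\xi_{l+i}$ for $i=1,\dots,n$. By the law of large numbers, $\sum_if_i\otimes f_i\to a\,\mathrm{Id}$ almost surely and boundedly. Such $a$ are uniformly dense among the non-negative continuous functions, so $\R^d$ is admissible for every gauge.

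On the other hand, let $u$ be continuous and subharmonic. Integrating out the coordinates from the last to the first gives $\int u(e-h)\,d\mu\ge u(e)$ for all $h\in\cF$ and $e\in\R^d$. Take $|e|=2$, and take $u(y)=|y|$, $\log^+|y|$ and $(1-1/|y|)^+$ for $d=1,2,3$, respectively. It follows that $\cF$ is not dense for $d=1$ and $\psi(t)=t$, for $d=2$ and $\psi(t)=\log(1+t)$, or for $d=3$ and any gauge.
\end{example}

\begin{example}
Let $\cX$ and $k$ be as in Theorem \ref{main}, and let $\mathcal Y=[-M,M]$. Let $L:\cX\times\mathcal Y\times\mathcal Y\to[0,\infty)$ be a bounded measurable loss which is uniformly Lipschitz in its last argument. Write $\hat f$ for $f$ clipped to $\mathcal Y$. For an i.i.d.\ sample of size $n$ from $\mathrm P$, denote the risk by $\cR_{\mathrm P}$ and the empirical risk by $\cR_n$. Let $f_n\in H$ be a measurable minimizer, up to $1/n$, of
\begin{equation}\label{erm}
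 \cR_n(\hat f)+\tau_n\|f\|_H^2,\qquad\text{where }\tau_n\to0\text{ and }n\tau_n\to\infty .
\end{equation}
If $k$ is strictly positive definite, then $\cR_{\mathrm P}(\hat f_n)$ converges in probability to the Bayes risk for every $\mathrm P$.

Indeed, comparison with $f=0$ gives $\|f_n\|_H\le C\tau_n^{-1/2}$. Symmetrization and contraction, see \citet{BartlettMendelson}, give
\[
 \Ex\sup_{\|f\|_H\le R}|\cR_n(\hat f)-\cR_{\mathrm P}(\hat f)|\le C(1+R)/\sqrt n .
\]
Hence $\cR_{\mathrm P}(\hat f_n)\le\cR_{\mathrm P}(\hat f)+o_{\mathrm P}(1)$ for each $f\in H$. For measurable $f_0:\cX\to\mathcal Y$ and $\psi(t)=\min\{1,t\}$ we have $|\cR_{\mathrm P}(\hat f)-\cR_{\mathrm P}(f_0)|\le Cd_\psi(f,f_0)$. Theorem \ref{main}, applied to the marginal distribution on $\cX$, proves the assertion.

Conversely, suppose that $\sum_{i=1}^lc_if(x_i)=0$ on $H$, with distinct $x_i$ and all $c_i\neq0$. Let $\mathrm P$ be uniform on the points $(x_i,M\operatorname{sign}c_i)$. Every $f\in H$ has $c_if(x_i)\le0$ for some $i$. So the least squares risk of $\hat f$ is at least $M^2/l$, while the Bayes risk is zero.

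For the least squares loss, the method \eqref{erm} is therefore universally consistent if and only if $k$ is strictly positive definite. Note that the clipping takes place inside the objective, which is in general not convex. No claim is made about the usual convex support vector machine.
\end{example}

\end{document}
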